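# A Short Convergence Proof for a Filter Nonmonotone Adaptive Trust Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof that the filter nonmonotone adaptive trust region method of Wang, Ding and Qu satisfies $\liminf_k\|\nabla f(x_k)\|=0$. The hypotheses are theirs: a $C^2$ objective with a bounded level set, uniformly bounded and uniformly positive definite model matrices, Cauchy decrease, and a sufficiently small fixed step parameter. As in their method, the nonmonotone weights stay away from one and the filter is consulted only when the ratio is positive. The key observation is that, if the gradients stayed away from zero, every late successful iteration would be followed by another one. No analysis of the filter and no inductive lower bound on the radius is needed. Superlinear convergence of full quasi-Newton steps to a nondegenerate minimizer follows under the Dennis–Moré condition.

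**Keywords:** unconstrained optimization; trust region; nonmonotone; filter; global convergence

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

with $f\in C^2(\mathbb R^n)$. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. Given a symmetric matrix $B_k$ and a radius $\Delta_k$, a trust region method selects a trial step $d_k$ that approximately maximizes the predicted reduction

$$p_k=-g_k^Td_k-\tfrac12d_k^TB_kd_k,\qquad\|d_k\|\le\Delta_k.\tag{2}$$

A rejected trial step still provides a search direction. Following Mo, Zhang and Wei [1], one can move along it with the fixed step length

$$\alpha_k=-\delta\,\frac{g_k^Td_k}{d_k^TB_kd_k}.\tag{3}$$

Nonmonotone methods, which go back to Grippo, Lampariello and Lucidi [2], compare the trial value with

$$f_{l(k)}=\max_{0\le j\le m(k)}f_{k-j},\qquad m(0)=0,\quad0\le m(k)\le\min\{N,m(k-1)+1\}.\tag{4}$$

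Ahookhosh, Amini and Peyghami [3] blend this maximum with the current value and use

$$R_k=\eta_kf_{l(k)}+(1-\eta_k)f_k,\qquad\hat\rho_k=\frac{R_k-f(x_k+d_k)}{p_k}.\tag{5}$$

Wang, Ding and Qu [4] combine (3) and (5) with an adaptive radius and the gradient filter of Gould, Sainvitu and Toint [5]. Their main theorem states that $\liminf_k\|g_k\|=0$. Their analysis has six lemmas, among them an inductive lower bound on $\Delta_k$. It then treats infinitely many filter steps by compactness and finitely many by summation.

Short proofs for monotone trust region methods are given by Curtis, Lubberts and Robinson [6] and by Rieussec and Bastin [7]. Both rest on a lower bound for the radius. The argument closest to ours is that of Ahookhosh and Ghaderi [8, Lemma 7 and Theorem 10], in which convergence of the function values forces the radii of successful iterations to zero. In their method every accepted step gives sufficient decrease from the reference value, which a filter step need not do.

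Our proof rests on two observations.

1. When $\sup_k\eta_k<1$, the inequality $f_{k+1}\le R_k$ and a lower bound on $f$ already give $f_{l(k)}-f_{k+1}\to0$. Filter steps and fixed steps therefore need no further analysis.
2. If the gradients stay away from zero, the radius parameter tends to zero along successful iterations, whereas failure requires it to exceed a fixed threshold. One update cannot bridge this gap. This replaces the induction on the radius.

The computation behind the first observation is the familiar contraction estimate for averaging with bounded memory; compare [9,10]. That steps without sufficient decrease are harmless for a $\liminf$ result goes back, in the monotone case, to Powell [11]. Our contribution is the resulting short proof of the theorem in [4]. No result from the cited papers is used without proof.

Section 2 states the method. Section 3 proves global convergence, Section 4 treats the local rate, and Section 5 concludes.

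## 2. The Algorithm

The radius in [4] is $\Delta_k=c_k\|g_k\|^\gamma$. It is controlled by an average of the last $q$ ratios,

$$\hat\rho_k'=\sum_{i=1}^{\min\{k,q\}}w_{ki}\,\hat\rho_{k-i+1},\qquad w_{ki}\ge0,\quad\sum_iw_{ki}=1,\tag{6}$$

with the convention $\hat\rho'_0=\hat\rho_0$, through the update

$$c_{k+1}=\begin{cases}\min\{\beta_2c_k,c_{\max}\},&\hat\rho_k'\ge\mu_2,\\ c_k,&\mu_1\le\hat\rho_k'<\mu_2,\\ \beta_1c_k,&\hat\rho_k'<\mu_1.\end{cases}\tag{7}$$

The filter $F$ is a list of earlier gradients. Given $\gamma_g\in(0,1/\sqrt n)$, it accepts a vector $u$ if for each $w\in F$ there is an index $j$ with $|u_j|\le|w_j|-\gamma_g\|w\|$. When $u$ is added, the entries that it dominates are deleted. These are the $w$ with $|u_j|\le|w_j|$ for all $j$.

**Algorithm 1** (Wang, Ding and Qu [4]).

- **Step 0.** Choose $x_0$, $B_0$, integers $N\ge0$ and $q\ge1$, and constants $0<\mu_1<\mu_2<1$, $0<\beta_1<1\le\beta_2$, $0<\gamma<1$, $0\le\eta_{\max}<1$ and $c_0,c_{\max},\delta>0$. Set $k=0$.
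- **Step 1.** Stop if $g_k=0$.
- **Step 2.** Compute a trial step $d_k$ for (2).
- **Step 3.** Choose $\eta_k\in[0,\eta_{\max}]$ and the weights $w_{ki}$, and evaluate (5) and (6).
- **Step 4.** If $\hat\rho_k\ge\mu_1$, set $x_{k+1}=x_k+d_k$. If $0<\hat\rho_k<\mu_1$ and $F$ accepts $\nabla f(x_k+d_k)$, set $x_{k+1}=x_k+d_k$ and add that gradient to $F$. In all other cases set $x_{k+1}=x_k+\alpha_kd_k$.
- **Step 5.** Compute $c_{k+1}$ by (7).
- **Step 6.** Choose a symmetric $B_{k+1}$, increase $k$ by one, and go to Step 1.

In [4], Step 6 uses a modified BFGS formula; we allow any update that satisfies Assumption 1 below. The condition $\hat\rho_k>0$ for filter steps is imposed in [4] just before the displayed algorithm and again in the definition of the set $A$, although the display omits it. Remark 5 shows why it is needed.

We denote the set of *successful* iterations by

$$D=\{k:\hat\rho_k\ge\mu_1\}.$$

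## 3. Convergence Analysis

**Assumption 1.**

- **H1.** The level set $L(x_0)=\{x:f(x)\le f_0\}$ is bounded.
- **H2.** There is $M_1>0$ with $\|B_k\|\le M_1$ for all $k$.
- **H3.** There is $v>0$ with $d^TB_kd\ge v\|d\|^2$ for all $d$ and $k$.

**Remark 1.** As in [4, (16)], the trial steps satisfy the Cauchy decrease condition

$$p_k\ge\tau\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}\tag{8}$$

for a fixed $\tau\in(0,1)$. With H3, this gives $0<p_k\le-g_k^Td_k$.

**Remark 2.** The Hessian is bounded on a ball containing $L(x_0)$, so $\nabla f$ has a Lipschitz constant $L>0$ on $L(x_0)$. We take

$$0<\delta\le v/L.\tag{9}$$

This includes the range $0<\delta<\min\{1,v/L\}$ set in [4, Lemma 3].

In the lemmas, H1–H3, (8) and (9) hold and $\{x_k\}$ is an infinite sequence generated by Algorithm 1. The first two lemmas are standard. Lemma 1 is the descent lemma, in a form that needs the Lipschitz bound only on the level set. Lemma 2 is the usual monotonicity argument [2,4].

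**Lemma 1.** *If $x\in L(x_0)$ and $L\|s\|^2\le-\nabla f(x)^Ts$, then*

$$f(x+s)\le f(x)+\nabla f(x)^Ts+\tfrac L2\|s\|^2\le f(x).$$

**Proof.** Let $s\ne0$ and $\varphi(t)=f(x+ts)$. Let $T$ be the largest number in $[0,1]$ with $\varphi\le f_0$ on $[0,T]$. On this interval,

$$\varphi'(t)\le\nabla f(x)^Ts+Lt\|s\|^2\le-L(1-t)\|s\|^2.$$

If $T<1$, then $\varphi'(T)<0$, contrary to the maximality of $T$. So $T=1$, and integration gives the claim. ∎

**Lemma 2.** *For all $k$, we have $f_{k+1}\le R_k$ and $f_{l(k+1)}\le f_{l(k)}\le f_0$. In particular, $x_k\in L(x_0)$.*

**Proof.** By definition, $f_k\le R_k\le f_{l(k)}$. Assume inductively that $f_{l(k)}\le f_0$. If the trial step is accepted, then $\hat\rho_k>0$, so $f_{k+1}\le R_k$. Otherwise the step $s=\alpha_kd_k$ satisfies

$$L\|s\|^2\le\frac Lv\,s^TB_ks=\frac{L\delta}{v}(-g_k^Ts)\le-g_k^Ts,$$

and Lemma 1 gives $f_{k+1}\le f_k\le R_k$. In both cases, (4) gives $f_{l(k+1)}\le\max\{f_{l(k)},f_{k+1}\}=f_{l(k)}$. ∎

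**Lemma 3.** *We have $f_{l(k)}-f_{k+1}\to0$.*

**Proof.** Put $\theta=1-\eta_{\max}\in(0,1]$. For $j\ge k$, Lemma 2 gives $f_j\le f_{l(j)}\le f_{l(k)}$ and

$$f_{l(k)}-f_{j+1}\ge\eta_j(f_{l(k)}-f_{l(j)})+(1-\eta_j)(f_{l(k)}-f_j)\ge\theta\,(f_{l(k)}-f_j).$$

Since $f_{l(k+N+1)}$ is one of $f_{k+1},\dots,f_{k+N+1}$, at most $N$ applications of this inequality yield

$$0\le\theta^N(f_{l(k)}-f_{k+1})\le f_{l(k)}-f_{l(k+N+1)}.$$

The right side tends to zero, because $\{f_{l(k)}\}$ is nonincreasing and, by H1, bounded below. ∎

**Theorem 1 (Global Convergence).** *Under H1–H3, (8) and (9), Algorithm 1 either stops at a stationary point or satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** Suppose not. By H1 and Lemma 2, there are constants with $0<\varepsilon\le\|g_k\|\le G$ for all $k$. Since $c_k\le\max\{c_0,c_{\max}\}$, (8) and H2 give a constant $a>0$ such that

$$p_k\ge\tau\varepsilon\min\{\varepsilon^\gamma c_k,\varepsilon/M_1\}\ge ac_k.\tag{10}$$

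For $k\in D$ we have $\mu_1ac_k\le R_k-f_{k+1}\le f_{l(k)}-f_{k+1}$. Hence, by Lemma 3,

$$c_k\to0\quad\text{as }k\to\infty\text{ in }D.\tag{11}$$

Put $b=(1-\mu_1)a/(LG^{2\gamma})$. If $c_k\le b$, then

$$L\|d_k\|^2\le LG^{2\gamma}c_k^2\le(1-\mu_1)p_k\le-g_k^Td_k,$$

so Lemma 1 gives $R_k-f(x_k+d_k)\ge p_k-\frac L2\|d_k\|^2\ge\mu_1p_k$. This is the classical fact that a small radius ensures success:

$$c_k\le b\ \Longrightarrow\ k\in D.\tag{12}$$

The set $D$ is infinite. Otherwise the average $\hat\rho_k'$ would be below $\mu_1$ for all large $k$, so (7) would give $c_k\to0$, contrary to (12).

By (11), every large $k\in D$ satisfies $c_{k+1}\le\beta_2c_k\le b$, and then $k+1\in D$ by (12). Thus $D$ contains all large $k$. Consequently $\hat\rho_k'\ge\mu_1$ and $c_{k+1}\ge\min\{c_k,c_{\max}\}$ for all large $k$. This contradicts (11). ∎

This proves the main theorem of [4]. The next three remarks concern its scope and are not part of the proof.

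**Remark 3.** On unsuccessful iterations we used only $f_{k+1}\le R_k$. Theorem 1 therefore remains true if the filter and the fixed step are replaced by any rule with this property.

**Remark 4.** The introduction of [4] allows $\eta_{\max}=1$, although Step 0 there excludes it. Lemma 3 does not cover this endpoint, but the theorem still holds by an argument closer to that of [4]. Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Lemma 2, (10) and (12) remain valid, and we add three facts.

- If $\hat\rho_k'<\mu_1$, one of the last $q$ iterations failed, so $c_{k+1}\ge\beta_1^q\min\{b,c_{\max}\}$ by (12) and (7). Otherwise $c_{k+1}\ge\min\{c_k,c_{\max}\}$. Hence $\inf_kp_k>0$ by (10).
- Since $p_k>0$ implies $\alpha_k>\delta/2$, Lemma 1 shows that a fixed step lowers $f$ by at least $-\frac12\alpha_kg_k^Td_k\ge\delta p_k/4$.
- A gradient added to $F$ is dominated at all later times by a current entry, possibly itself. The added gradients are therefore pairwise at least $\gamma_g\varepsilon$ apart. They are bounded, so there are finitely many.

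Thus $f_{k+1}\le f_{l(k)}-\kappa$ for some $\kappa>0$ and all large $k$. This gives $f_{l(k+N+1)}\le f_{l(k)}-\kappa$ for all large $k$, contrary to H1.

**Remark 5.** Without the condition $\hat\rho_k>0$ in Step 4, the hypotheses of Theorem 1 do not suffice. Take $f\in C^2(\mathbb R)$ with $f(x)=3x^2-4x$ for $x\le3/2$ and $f>0$ for $x\ge3/2$, such that

$$(f,f')=(1,-1),\ (2,1),\ (3,5)\quad\text{at}\quad x=\tfrac{15}8,\ 2,\ \tfrac{23}8,\quad\text{respectively}.$$

Use exact trial steps with $x_0=0$, $B_k=1$, $q=c_0=c_{\max}=1$, $\gamma=\gamma_g=1/2$, $\delta=\beta_1=1/8$ and $\beta_2=8$. Then $L(x_0)=[0,4/3]$, and the hypotheses hold with $L=6$ and $v=1$. An unrestricted filter accepts $x_1=2$. From then on, a successful step to $15/8$ alternates with a fixed step back to $2$, so $|g_k|=1$ for all $k\ge1$.

## 4. Local Convergence

For completeness we also prove the second theorem of [4], by the classical argument of Dennis and Moré [12]. Lipschitz continuity of the Hessian is not required.

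**Theorem 2 (Superlinear Convergence).** *Under the hypotheses of Theorem 1, let the iterates form an infinite sequence converging to $x^*$, and let $G_*=\nabla^2f(x^*)$ be positive definite. Suppose that the trial step is $d_k=-B_k^{-1}g_k$ for all large $k$, and that*

$$\|(B_k-G_*)d_k\|=o(\|d_k\|).\tag{13}$$

*Then $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

**Proof.** Theorem 1 gives $\nabla f(x^*)=0$, so $\|d_k\|\le\|g_k\|/v\to0$. Taylor's formula and (13) give

$$f_k-f(x_k+d_k)=p_k+o(\|d_k\|^2),\qquad p_k=\tfrac12d_k^TB_kd_k\ge\tfrac v2\|d_k\|^2.$$

Since $R_k\ge f_k$, it follows that $\liminf_k\hat\rho_k\ge1$. Hence $x_{k+1}=x_k+d_k$ for all large $k$, and

$$g_{k+1}=g_k+G_*d_k+o(\|d_k\|)=(G_*-B_k)d_k+o(\|d_k\|)=o(\|g_k\|).$$

Finally, $\nabla f(x)=G_*(x-x^*)+o(\|x-x^*\|)$ with $G_*$ invertible. So $\|\nabla f(x)\|$ and $\|x-x^*\|$ are within constant factors of each other near $x^*$, and the claim follows. ∎

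## 5. Conclusions

Under the hypotheses of [4], global convergence reduces to two facts about a run whose gradients stay away from zero. Late successes have a small radius parameter, and a small parameter guarantees success. Together they force all late iterations to succeed, and then the parameter cannot tend to zero. The filter and the fixed step enter only through $f_{k+1}\le R_k$, and the averaged ratio only through being a convex combination of recent ratios.
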